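# Termination of random conflict resolution in multi-agent path finding is undecidable under first-in-first-out A*

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent path finding; Conflict-based search; Almost-sure termination; Undecidability

## Abstract

Monte Carlo constraint tree search can evaluate its nodes by a random simulation, which repeatedly draws a conflict, replans each of the two agents involved, and keeps the outcome with fewer conflicts. The non-asymptotic guarantee of the method assumes that this simulation returns a solution of bounded cost. We ask whether one can tell in advance that it returns at all. Conflicts are drawn uniformly, and agents are replanned by optimal space-time A* with first-in-first-out ties and the exact distance heuristic, corrected for goal constraints. In this setting, we show that the simulation can run any two-counter machine on a random input. The construction uses solvable problems with 26 agents on undirected graphs (not grids) with waiting allowed everywhere. Consequently, deciding whether the simulation returns almost surely is $\Pi^0_2$-complete. Even when it does, its running time and returned cost have no computable bound.

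## 1. Introduction

Multi-agent path finding (MAPF) asks for collision-free paths that take several agents from their sources to their goals in a shared graph [1]. Conflict-based search (CBS) [2] plans the agents separately. When two paths collide, it branches on which agent must avoid the collision, and it explores the resulting constraint tree in order of cost.

He, Tang, Cai and Li [3] explore this tree by Monte Carlo constraint tree search (MCCTS). Their *random simulation* descends along one branch without backtracking. They state an $\mathcal O(1/\sqrt N)$ suboptimality bound after $N$ single-agent searches, with a constant that depends on an assumed bound $B$ on the returned costs. They note that the simulation may fail, although it always succeeded in their experiments.

It is natural to ask for a criterion that says when the simulation returns, and for an estimate of $B$. Both seem within reach. Feasibility on undirected graphs is decidable in polynomial time [4], and the simulation only ever adds constraints, boundedly many per time step.

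We prove that neither exists for the A* planner and the uniform conflict selection specified in Section 2. Our results hold for solvable problems with 26 agents on undirected graphs with waiting:

- The simulation can execute any two-counter machine on a random input.
- Deciding whether it returns almost surely is $\Pi^0_2$-complete. Deciding whether it returns with positive probability is $\Sigma^0_1$-complete.
- Among problems on which it returns almost surely, its running time and returned cost exceed every computable function of the graph size, while the optimal cost stays linear.
- Termination is also undecidable for greedy CBS without a cost limit, although that method may backtrack.

Section 2 defines the problem, Section 3 reviews related work, and Section 4 prepares the counter machines. Section 5 gives the construction and Section 6 analyzes it. Section 7 concludes, and the appendices contain the proofs.

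**Notations** We write $\mathbb N=\{0,1,\dots\}$, and $[a,b]$ for an interval of integers. The location of a path $\boldsymbol x$ at time $t$ is $x^{[t]}$. Graph distance is $\operatorname{dist}$.

## 2. Problem definition

The workspace is a connected undirected graph $(\mathcal V,\mathcal E)$ with a loop at every vertex. It is given by ordered adjacency lists, common to all agents. Agent $i$ travels from $s_i$ to $g_i$ and then stays there. An agent with $s_i=g_i$ is called *parked*. The cost of a solution is the sum of its path lengths, and $F_*$ is the optimal cost.

Two agents conflict at time $t$ if they occupy the same vertex or exchange vertices. We count one conflict for each pair of agents and each such time. The constraint $(i,t,l)$ forbids agent $i$ to be at $l$ at time $t$, and we abbreviate it to $(t,l)$ when the agent is clear. Edge constraints similarly forbid a move.

**The planner.** Let $T_i$ be one plus the last time at which $g_i$ is forbidden to agent $i$, or $0$ if there is no such time. The planner is A* on pairs $(v,t)$, with $f=t+h$ and

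$$h(v,t)=\max\{\operatorname{dist}(v,g_i),\,T_i-t\}.\tag{1}$$

A correction of this kind is used, for example, in [5]. Successors are generated in adjacency-list order, and each node keeps its first parent. Among nodes with equal $f$ and equal $t$, the one generated first is expanded first. All other ties are arbitrary, so the usual preference for deeper nodes is allowed. The search stops when it selects $(g_i,t)$ with $t\ge T_i$.

**The simulation.** We study Algorithm 2 of [3], started with no constraints, as in the first iteration of MCCTS. While the current paths have a conflict, it repeats the following steps.

1. Draw a conflict uniformly at random.
2. Form two children, each adding the corresponding constraint for one of the two agents and replanning that agent.
3. Move to the child with fewer conflicts.

A child without a path is discarded, and the simulation fails if both are discarded. Ties in step 3 may be broken by any computable rule or by a fair coin. No such tie occurs in our construction. We say that the simulation *returns* if it reaches conflict-free paths.

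## 3. Related work on termination

CBS terminates on solvable problems [2]. Gordon, Filmus and Salzman [6] bound the size of its tree in terms of the optimal cost. These bounds rely on expansion in order of cost, so they do not apply to the simulation. Greedy CBS [7] also gives up this order and expands a node with the fewest conflicts.

The closest work concerns infinite branches on unsolvable problems. Walker and Sturtevant [8] propose pruning repeated joint configurations. Yehoshua, Felner and Stern [9] report a counterexample to that termination claim and obtain a complete algorithm by merging agents. The infinite branches that motivate these papers keep postponing the same conflict. Our result shows that the branch selected by counting conflicts can perform an arbitrary computation, even on a solvable problem. We know of no earlier undecidability result for constraint tree search.

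Kaminski and Katoen [10] proved that almost-sure termination of general probabilistic programs is $\Pi^0_2$-complete. We borrow their idea of running a deterministic machine on a random input with full support. Storing a counter as the gap between two advancing positions is also a classical device (cf. [11]).

## 4. Preliminaries on counter machines

A two-counter machine has instructions that increment a counter, decrement it unless it is zero and branch on the outcome, or halt. Its input is placed in the second counter. Halting on input $0$ is $\Sigma^0_1$-complete, and halting on every input is $\Pi^0_2$-complete.

Both facts follow from Minsky's simulation of register machines [11], which stores registers as exponents of fixed primes. For the second fact, let the machine halt on $0$. Any positive input encodes some register contents times an irrelevant cofactor, and the register machine can begin by clearing all registers except its input register.

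We reorganize a machine $M$ into *rounds*. A round tests $x_1$ and $x_2$ for zero. Depending on the control state and the outcomes, it either halts or adds some $\Delta_k\in\{-1,0,1\}$ to each $x_k$. We require $\Delta_k=1$ whenever $x_k=0$. This loses no generality, because we can store each counter plus one. The first round adds $1$ to both counters. A conditional decrement subtracts $1$, and the next round detects and restores a zero.

Next we write the round of each control state as a tree of *nodes*. It begins with $\mathsf{test}(1)$ and $\mathsf{test}(2)$, each having a *zero* and a *positive* successor. It continues either with $\mathsf{halt}$ or, for $k=1,2$, with copies of the pair $\mathsf{push}(k,0),\mathsf{push}(k,1)$. The number of copies is

$$1+\Delta_k\ \text{ if }x_k>0,\qquad\quad 1\ \text{ if }x_k=0.\tag{2}$$

It then passes to the root of the next round.

Execution starts with $x_1=x_2=0$ at one additional tree, whose root is a $\mathsf{poll}$ node. The *awake* successor of this node is a copy of the first round. Its *asleep* successor performs $\mathsf{test}(2)$ and the pushes for $\Delta_2=1$, and passes back to the poll. Thus $Y$ asleep outcomes followed by an awake outcome run $M$ on input $Y$.

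Number all nodes $1,\dots,n$ in nondecreasing order of their depth in these trees, and put $D=10n+100$. In round $r\ge1$, node $\nu$ will be executed at path time $rD+10\nu$.

## 5. From counter machines to MAPF problems

### 5.1. Motivation for the construction

There are five *mobile* agents: a controller $W$, pointers $P_1,P_2$, and flags $Z_1,Z_2$. We call $W,P_1,P_2$ *walkers*. Conflicts with parked agents keep postponing the arrival of all five, so their paths grow without bound.

Counter $k$ is the gap between two path times: that of the controller's current node, and that of the pointer's last activity. The controller can signal forward in time by waiting at a vertex that the pointer will visit later.

The difficulty is to send an acknowledgment *backward* in time. A flag does this. It can wait at either of two vertices, and A* chooses the one whose latest constraint is older. The two vertices are approached by different routes. A late constraint therefore changes the early part of the flag's path, where the controller can detect it.

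We write $v\to(a,b,\dots)$ to mean that $v$ is adjacent to $a,b,\dots$ and that its list begins with these entries. Its remaining neighbors follow in any order. A *link* is a path with new interior vertices, each listing the next vertex first. The only edges are the loops and those specified below.

### 5.2. Gates and the lock

Number the mobile agents $i=1,\dots,5$. Each has a set of vertices called its *track*, with one or two *entries*, defined in Section 5.3.

- The source $s_i$ is joined to a *hub* by a path with $D-1$ edges. The hub lists a new *pocket* $p_i$ first, and then the entries.
- The goal $g_i$ is adjacent to a *real gate* $\gamma_i$ and a *decoy gate* $\gamma_i'$. A parked agent, called a *sentry*, occupies each gate.
- The decoy gate is adjacent to $p_i$ and to every vertex of the track.
- We set $\gamma_i\to(\omega_i)$ and $\omega_i\to(\omega_i)$, and park an agent at $\omega_i$.

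A *lock agent* $Q$ travels along a corridor $q_0,\dots,q_{41}$ from $q_0$ to $q_{41}$, where $q_0\to(q_0)$. Put $\ell_i=17+4i$. The *escape route* of $\gamma_i'$ consists of a link with $\ell_i$ edges to $q_{\ell_i}$, the corridor up to $q_{\ell_i+3}$, and a link with 21 edges to a new vertex $o_i$. Each vertex of this route, including $\gamma_i'$, lists the next one first, and $o_i\to(o_i,\gamma_i')$.

The five escape routes are disjoint. The corridor is the unique shortest path for $Q$, because every other simple path has at least $21+21$ edges.

### 5.3. Tracks

We park agents at four *traps* $\tau',\tau,\tau_0,\tau_1$, with $\tau'\to(\tau)$, $\tau\to(\tau)$ and $\tau_b\to(\tau_b)$. Throughout, $b\in\{0,1\}$. The vertices $u_j,v_j,\sigma_b,d_b,\lambda_b,\mu_b,\rho_b$ below have one copy for each counter $k$, and we suppress this index.

**Pointers.** Take a *main cycle* $u_0,\dots,u_{D-1}$ and an *idle cycle* $v_0,\dots,v_{D-1}$. Unless stated otherwise, each vertex lists its cyclic successor first. Write $\sigma_0=u_0$ and $\sigma_1=u_4$, and set

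$$\begin{aligned}
u_{D-1}&\to(\sigma_0,\tau'), & u_1&\to(d_1,u_2), & d_1&\to(v_3,d_1,\tau'),\\
u_3&\to(\sigma_1,\tau'), & u_5&\to(d_0,u_6), & d_0&\to(v_7,d_0,\tau').
\end{aligned}$$

For each $\mathsf{test}(k)$ node $\nu$, write $z_\nu=v_{10\nu}$ and set

$$v_{10\nu-1}\to(z_\nu,w_\nu),\qquad w_\nu\to(w'_\nu),\qquad w'_\nu\to(z'_\nu,\tau').$$

Add a link with $D+1-10\nu$ edges from $z'_\nu$ to $u_3$, and call its first interior vertex $w''_\nu$.

The track of $P_k$ contains both cycles, $d_0,d_1$, and these additional vertices and links. The entry of $P_2$ is $v_0$. The track of $P_1$ also contains $e,\pi,e',y$, and its entry is $e$. We park an agent at $\pi$ and set

$$e\to(\pi,v_1),\qquad \pi\to(\tau_0,e'),\qquad e'\to(y,\tau').$$

**Flags.** The track of $Z_k$ is $\{\lambda_0,\lambda_1,\tau_0,\tau_1,\sigma_0,\sigma_1\}$, with entries $\lambda_0,\lambda_1$ in this order. Its real gate is adjacent to $\sigma_0$ and $\sigma_1$. A vertex $\rho_b$, belonging to no track, is adjacent to $\lambda_b$ and $\sigma_b$. Set

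$$\lambda_b\to(\mu_b,\lambda_b,\tau_b),\qquad \mu_b\to(d_{1-b},\tau').$$

**Controller.** Each node $\nu$ has a vertex $a_\nu$, to be visited at a time congruent to $10\nu-1$ modulo $D$. In the table, a bracketed successor $[\nu']$ denotes the first interior vertex of a new link to $a_{\nu'}$. Its length makes the controller arrive at the next time congruent to $10\nu'-1$.

| Node $\nu$ | Lists |
|---|---|
| $\mathsf{push}(k,b)$ | $a_\nu\to(\lambda_{1-b},[\text{next}])$ |
| $\mathsf{test}(k)$ | $a_\nu\to(z_\nu,\tau')$, $\ z_\nu\to(a'_\nu,v_{10\nu+1})$, $\ a'_\nu\to(z'_\nu,[\text{zero}])$, $\ z'_\nu\to(a''_\nu,w''_\nu)$, $\ a''_\nu\to(\lambda_0,[\text{positive}])$ |
| $\mathsf{poll}$ | $a_\nu\to(y,[\text{asleep}])$, $\ y\to([\text{awake}],y,\tau')$ |
| $\mathsf{halt}$ | $a_\nu\to(q_{41},\tau')$, $\ q_{41}\to(a_*)$, $\ a_*\to(a_*)$ |

The entry of $W$ is a new vertex, visited at time $D$, whose list begins with such a link to the poll. The track of $W$ contains this entry, these links, all vertices $a_\nu,a'_\nu,a''_\nu,\lambda_b,\mu_b,d_b,z_\nu,z'_\nu$, and $a_*,y,q_{41}$.

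Finally, the track of each walker $i$ contains $\tau'$, $\tau$ and a new *exit* $\xi_i$. The exit is adjacent to every vertex of that track except $\tau'$ and $\tau$. The real gate $\gamma_i$ is adjacent to $\xi_i$ and $\tau$.

This defines a problem $I_M$ with five mobile agents, the lock agent, and twenty parked agents.

## 6. Analysis of the simulation

### 6.1. The planned paths

**Lemma 1.** *Among the shortest paths that satisfy the constraints, say of length $L$, the planner lexicographically minimizes the reversed profile*

$$\big(h(x^{[L]},L),\dots,h(x^{[0]},0)\big).$$

*Among the minimizers, it returns the one that takes the earlier list entry at the first point of difference.*

**Proof.** See Appendix A.

The following vertices are called *shared*. For each we designate a *loser*, which we intend to receive the constraints there, and a *winner*. No two distinct shared vertices are adjacent.

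| Shared vertex | $\sigma_b$ | $d_b,\ z_\nu$ | $\lambda_b$ | $z'_\nu$ | $y$ | $\pi$ | $q_{41}$ |
|---|---|---|---|---|---|---|---|
| Loser | $Z_k$ | $P_k$ | $W$ | $W$ | $W$ | $P_1$ | $Q$ |
| Winner | $P_k$ | $W$ | $Z_k$ | $P_k$ | $P_1$ | parked agent | $W$ |

Let $c_i=\operatorname{dist}(s_i,\gamma_i)$, which is $D+2$ for a walker and $D+3$ for a flag.

**Definition 1** *(Level).* Mobile agent $i$ is at *level* $c\ge D+1$ if its constraints consist of:

- all $(t,\gamma'_i)$ with $D+1\le t<c$, and all $(t,\gamma_i)$ with $c_i\le t<c$;
- possibly $(c,\gamma'_i)$, provided that $c\ge c_i$;
- some constraints at shared vertices and times in $[D+1,c-1]$, called *marks*.

It is *visible* if $(c,\gamma'_i)$ is present, and *hidden* otherwise.

**Definition 2** *(Trajectory).* The trajectory of a walker starts at its entry at time $D$. At each step it takes the first list entry that belongs to its track and is not marked for it at that time.

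For a flag, let $\theta_b$ be the time of its latest mark on $\sigma_b$, or $D+1$ if there is none. Its *lane* is the index $b$ with smaller $\theta_b$, or $0$ in a tie. Its trajectory is at $\lambda_b$ during $[D,\theta_b-1]$, at $\rho_b$ at time $\theta_b$, and at $\sigma_b$ thereafter.

Trajectories are infinite and depend only on marks. A walker's trajectory uses only the list entries specified in Section 5.3, since each shared choice is followed by an unshared choice in its track.

**Lemma 2.** *A mobile agent $i$ at level $c$ walks directly to its hub, is at a gate at time $c$, and reaches $g_i$ at time $c+1$. It uses the decoy gate if hidden and the real gate if visible. Moreover:*

1. *A hidden agent is at $p_i$ during $[D,c-1]$.*
2. *A visible walker follows its trajectory during $[D,c-2]$. At time $c-1$ it is at $\tau$ if it has visited $\tau'$, and at $\xi_i$ otherwise.*
3. *A visible flag whose marks lie on $\sigma_0,\sigma_1$ at distinct times follows its trajectory during $[D,c-1]$. If its lane is $b$ and it receives one more mark $(t,\lambda_b)$ with $D<t\le\theta_b-3$, then it is at $\tau_b$ at times $t$ and $t+1$.*

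**Proof.** See Appendix B.

### 6.2. The computation performed by the marks

For $Q$ and the parked agents, the trajectory is the unconstrained path. A *meeting* is a pair $(t,l)$ that lies on two trajectories. We *resolve* it by giving the constraint $(t,l)$ to its loser. As long as only losers are marked, the mobile trajectories avoid the traps, and all meetings are at shared vertices.

**Lemma 3.** *Start with no marks and resolve meetings in any order, stopping when a meeting at $q_{41}$ is resolved.*

1. *The meeting $(D+1,\pi)$ is present until it is resolved. Apart from it, there is exactly one meeting at each stage before stopping.*
2. *Every meeting $(t,\lambda_b)$ satisfies $D<t\le\theta_b-3$.*
3. *Suppose that $Y$ meetings at $y$ are resolved before the one at $\pi$. Then the controller executes the nodes of Section 4 for input $Y$, using at most four resolutions per node. It meets $Q$ exactly when it reaches a $\mathsf{halt}$ node.*

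**Proof.** See Appendix C.

### 6.3. Main theoretical results

All statements below refer to the planner and the simulation of Section 2.

**Theorem 1.** *For every two-counter machine $M$, the 26-agent problem $I_M$ can be constructed in polynomial time and is solvable with $F_*\le2|\mathcal V|$. The run of the simulation determines an almost surely finite random variable $Y$ that takes every value in $\mathbb N$ with positive probability. Almost surely, the simulation returns if $M$ halts on input $Y$, and runs forever otherwise. If it returns and $M$ takes $s$ steps on $Y$, then both the number of iterations and the returned cost exceed $s$.*

**Proof.** See Appendix D.

**Theorem 2.** *Deciding whether the simulation returns with probability one is $\Pi^0_2$-complete. Deciding whether it returns with positive probability is $\Sigma^0_1$-complete. Both lower bounds hold for solvable problems with 26 agents. The second also holds when the probability is promised to be $0$ or $1$.*

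**Proof.** See Appendix E.

**Corollary 1.** *For every computable function $\varphi$, there is a problem with 26 agents and $F_*\le2|\mathcal V|$ on which the simulation returns almost surely, but every returning run makes more than $\varphi(|\mathcal V|)$ planner calls and has cost greater than $\varphi(|\mathcal V|)$.*

**Proof.** See Appendix E.

**Remark 1** *(The bounded reward assumption).* The guarantees of [3] are conditional on the bound $B$, so Corollary 1 does not contradict them. It shows that no computable function of the problem size can take the place of $B$, even for the first iteration of MCCTS. An unconditional guarantee for this planner requires changing the simulation, for instance by truncating it and falling back on a complete solver.

By *greedy CBS* we mean the version of [7] that expands an open node with the fewest conflicts and has no cost limit. We give it the same planner and conflict selection as the simulation.

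**Corollary 2.** *On solvable problems with 26 agents, it is undecidable whether greedy CBS returns almost surely or never returns.*

**Proof.** See Appendix E.

## 7. Concluding remark

With the planner studied here, almost-sure termination of the random simulation is as hard to decide as that of an arbitrary probabilistic program. The time axis supplies unbounded memory, and replanning carries information along it in both directions.

The proof uses vertices of large degree, first-in-first-out ties, and the second term of (1). It does not cover grid maps or the bounded-suboptimal planner used in the experiments of [3]. Whether termination is decidable in those settings, or for two agents, remains open.

## Appendix A. Proof of Lemma 1

Let the search continue past its stopping point. The heuristic is consistent, so nodes are expanded in nondecreasing order of $f$. Each value of $f$ has finitely many nodes, so every reachable node is expanded.

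Give a partial path of length $t$ the key $(h_t,\dots,h_0,\iota_1,\dots,\iota_t)$, where $h_j=h(x^{[j]},j)$ and $\iota_j$ is the list position of its $j$-th move. We claim that the parent pointers give the path of least key to each node, and that the nodes of time $t$ are expanded in the order of these keys.

This is clear for $t=0$. Assume it for $t$. The parent of $(v,t+1)$ is its first expanded predecessor, which is the predecessor of least key. Hence its path has the least key. Two nodes of time $t+1$ with different $h$ are expanded in order of $h$. With equal $h$, they are expanded in order of generation, that is, by the keys of their parents and then by list position. This proves the claim.

Finally, $f(g_i,t)=t$ for $t\ge T_i$, so the first terminal node has the least possible time. ∎

## Appendix B. Proof of Lemma 2

The goal is unconstrained, so $h$ is the distance to $g_i$. Call the vertices at distance 2 the *plateau*. It consists of the track, $p_i$, $\omega_i$, and two vertices of the escape route. The last four are adjacent neither to the track nor to one another.

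The agent cannot reach a gate before time $c$. Hence every permitted path has length at least $c+1$ and satisfies

$$h(x^{[t]},t)\ge\max\{2,\,D+2-t\}\qquad(t<c).\tag{B.1}$$

Equality holds throughout exactly when the path goes directly to the hub and stays on the plateau during $[D,c-1]$.

**Hidden agents.** The path through the pocket has length $c+1$ and attains (B.1). The hub lists the pocket first, and the pocket has no other plateau neighbor. Lemma 1 therefore selects this path.

**Visible walkers.** A path of length $c+1$ must use the real gate, so it is at $\xi_i$ or $\tau$ at time $c-1$. These two vertices are never marked. Each track vertex is adjacent to exactly one of them: $\tau'$ and $\tau$ are adjacent to $\tau$, and the others to $\xi_i$. Thus every permitted walk in the track from the entry during $[D,c-2]$ extends uniquely to a shortest path attaining (B.1). The first such walk in list order is the trajectory.

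**Visible flags.** A path of length $c+1$ is at $\sigma_0$ or $\sigma_1$ at time $c-1$. Neither has a plateau neighbor other than itself. The final uninterrupted stay on the plateau is therefore at a single $\sigma_b$, and it begins no earlier than $\theta_b+1$.

Minimizing the reversed profile first maximizes this stay, so it minimizes $\theta_b$. The minimum is at most $c-2$, because the marks have distinct times below $c$ and $c\ge D+3$. At time $\theta_b$ the heuristic is at least 3, and at earlier times (B.1) applies. The trajectory attains all these bounds.

Any other path attaining them spends $[D,\theta_b-1]$ in one of the plateau components $\{p_i\}$, $\{\lambda_0,\tau_0\}$, $\{\lambda_1,\tau_1\}$. It then reaches $\sigma_b$ in two moves. Apart from the flag's own gates, the only neighbor of $\sigma_b$ adjacent to these components is $\rho_b$, and it is entered from $\lambda_b$.

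List order now selects waiting at $\lambda_b$, and selects lane 0 in a tie. With the extra mark $(t,\lambda_b)$, the same profile is still attainable. List order then sends the flag to $\tau_b$ at time $t$ and keeps it there until time $\theta_b-2\ge t+1$. ∎

## Appendix C. Proof of Lemma 3

Until it is marked at $\pi$, pointer $P_1$ passes $e,\pi,e'$ and waits at $y$ forever. Afterwards it enters its idle cycle at time $D+1$. Apart from this initial wait, we show that between nodes each counter is in one of the following phases.

| Phase | Pointer's last shared visits before it idles forever | Flag | Lane |
|---|---|---|---|
| $\mathsf I$ | none | $\theta_0=\theta_1=D+1$ | 0 |
| $\mathsf A_j$ | $(jD,\sigma_0),\ (jD+4,\sigma_1),\ (jD+6,d_0)$ | $\theta_0=jD,\ \theta_1=jD+4$ | 0 |
| $\mathsf B_j$ | $(jD,\sigma_0),\ (jD+2,d_1)$ | $\theta_0=jD,\ \theta_1=(j-1)D+4$ | 1 |
| $\mathsf C_j$ | $(jD+4,\sigma_1),\ (jD+6,d_0)$ | $\theta_0\le\theta_1\le(j-1)D+4$ | 0 |

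We also maintain that every visit of the pointer to $\sigma_b$ has time at most $\theta_b$, except for the displayed visit to $\sigma_1$ in $\mathsf C_j$. Hence a pointer and its flag do not meet in any phase.

We use induction over the executed nodes. Suppose that the controller has reached node $\nu$ in round $r$. Put $t=rD+10\nu$, so that

$$rD+10\le t\le(r+1)D-100.\tag{C.1}$$

Two observations exclude unintended meetings.

First, the only shared vertices on the controller's trajectory before time $t$ are $y$ and vertices of the forms $z_{\nu'},z'_{\nu'}$. By induction it has no meeting there. Flags never visit these vertices. A mark changes a pointer's trajectory only from the time of the mark onward, and all new pointer marks below have time at least $t$. The exception is the mark at $\pi$, but no $\mathsf{test}(1)$ has been executed when that mark is placed. Thus the controller acquires no meeting before time $t$.

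Second, a pointer visits $d_0$ or $d_1$ only on its way to the idle cycle. It leaves that cycle only because of a mark at some $z_{\nu'}$, which we call a *restart*. All restarts so far have time at most $t$. Hence it visits $\{d_0,d_1\}$ at most once after time $t$.

We claim that tests and pushes proceed as follows.

| Node | Phase before | Successive unique meetings | Result |
|---|---|---|---|
| $\mathsf{test}(k)$ | $\mathsf A_j,\ j>r$ | $(t+4,\lambda_0)$ | positive, $\mathsf A_j$ |
| $\mathsf{test}(k)$ | $\mathsf A_r$ or $\mathsf I$ | $(t,z_\nu),\ (t+2,z'_\nu)$ | zero, $\mathsf C_{r+1}$ |
| $\mathsf{push}(k,0)$ | $\mathsf A_j,\ j>r$ | $(jD+6,d_0),\ (jD+D,\sigma_0),\ (t,\lambda_1)$ | $\mathsf B_{j+1}$ |
| $\mathsf{push}(k,0)$ | $\mathsf C_j,\ j=r+1$ | $(jD+6,d_0),\ (jD+D,\sigma_0),\ (jD+4,\sigma_1),\ (t,\lambda_1)$ | $\mathsf B_{j+1}$ |
| $\mathsf{push}(k,1)$ | $\mathsf B_j,\ j>r$ | $(jD+2,d_1),\ (jD+4,\sigma_1),\ (t,\lambda_0)$ | $\mathsf A_j$ |

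In every row, the last resolution marks the controller and diverts it onto the link to the appropriate successor.

**Tests.** The controller visits $z_\nu,z'_\nu,\lambda_0$ at times $t,t+2,t+4$ and then waits at $d_1$. The pointer does not visit $d_1$ after time $t$ in either row.

In the first row, the pointer's last restart was in an earlier round, and it does not idle again until time $jD+7$. It therefore misses $(t,z_\nu)$ and $(t+2,z'_\nu)$. The flag is at $\lambda_0$ at time $t+4<jD$.

In the second row, the flag has left $\lambda_0$ before time $t$, and the idle pointer is at $z_\nu$ at time $t$. The resulting restart takes it through $(t+2,z'_\nu)$ to $u_3$ at time $(r+1)D+3$. This is phase $\mathsf C_{r+1}$.

**Pushes with $b=0$.** The controller visits $\lambda_1$ at time $t$ and waits at $d_0$ from time $t+2$. The flag is in lane 0, so the only meeting is at $d_0$. Once marked there, the pointer continues around its main cycle, meets the flag at $\sigma_0$, and leaves through $d_1$. Marking the flag changes its lane to 1.

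Starting from $\mathsf A_j$, we have $\theta_1=jD+4>t$. The flag now meets the controller and does not meet the pointer.

Starting from $\mathsf C_j$, we have $\theta_1\le rD+4<t$. The flag instead meets the pointer at $(jD+4,\sigma_1)$. That resolution raises $\theta_1$ to $jD+4<\theta_0$, after which the preceding case applies.

**Pushes with $b=1$.** The controller visits $\lambda_0$ and waits at $d_1$, while the flag is in lane 1. Once marked at $d_1$, the pointer meets the flag at $\sigma_1$ and leaves through $d_0$. Marking the flag restores lane 0, where it meets the controller because $t<jD$.

**Polls and halting.** At a poll, if $P_1$ is not yet marked at $\pi$, it meets the controller at $(t,y)$. The controller's continuation through $\mathsf{test}(1)$ has no meeting, since $P_1$ is at $y$ and $Z_1$ is at $\sigma_0$. Resolving $(t,y)$ selects the asleep successor. If the mark at $\pi$ is placed first, the controller passes $y$ and reaches the awake successor. At a $\mathsf{halt}$ node, the only meeting is $(t,q_{41})$.

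**Counter values.** At the start of round $r$, value $x_k$ is represented by phase $\mathsf A_{r+x_k}$, or initially by $\mathsf I$. If $x_k>0$, the test is positive, and the $1+\Delta_k$ pairs in (2) lead to $\mathsf A_{(r+1)+(x_k+\Delta_k)}$. If $x_k=0$, the test reports zero, and one pair leads from $\mathsf C_{r+1}$ to $\mathsf A_{r+2}$. This represents $1$ in the next round.

Thus every test is correct and the table covers every case that arises. This proves parts 1 and 3. At every meeting on $\lambda_b$ we have $\theta_b\ge(r+1)D$, so (C.1) gives part 2. ∎

## Appendix D. Proof of Theorem 1

**Part A: size and solvability.** The graph has $\mathcal O(n^2)$ vertices and at least $9D$. Send each mobile agent directly through its pocket and decoy gate. Let the sentry of $\gamma'_i$ wait at $o_i$ during $[1,D+1]$ and then return. Let $Q$ follow the corridor. This solution is feasible and costs $10(D+2)+41\le2|\mathcal V|$.

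**Part B: replanning the other agents.** Suppose that a parked agent or $Q$ receives a single constraint, at its goal and at a time $t>D$. Its shortest permitted paths have length $t+1$. By (1), they all have the same profile, so Lemma 1 selects the first in list order. This gives the following behavior.

- The sentry of $\gamma_i$ waits at $\omega_i$, and the agent of $\pi$ waits at $\tau_0$. Each causes $t$ conflicts.
- The sentry of $\gamma'_i$ follows its escape route, reaches $o_i$ by time 61, and waits there until time $t$. It has four conflicts with the unconstrained path of $Q$.
- The agent $Q$ waits at $q_0$ until time $t-40$ and then follows the corridor. This path avoids all escaping sentries, which use the corridor only up to time 40.

**Part C: the choice of child.** Call a state *normal* if each mobile agent is at some level, the marks arise from resolutions as in Lemma 3, and the other agents are unconstrained. The initial state is normal, with all mobile agents hidden at level $D+1$.

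By Lemma 2, a normal state has five conflicts at gates, and every other vertex conflict is a meeting. It has no edge conflicts, because no two agents traverse the same non-loop edge. By Lemma 3, it has at most seven conflicts. We consider each kind.

*A gate conflict.* Constraining the mobile agent either makes it visible or makes it hidden at the next level. That child is normal and has at most seven conflicts. Constraining the sentry leaves four gate conflicts and creates at least four more, by Part B. So the mobile agent is constrained.

*The conflict at $\pi$.* Marking $P_1$ leaves at most six conflicts, while the other child has at least $D+1$. So $P_1$ is marked.

*Any other conflict, at time $t$.* Let $\beta\in\{0,1\}$ be the current number of conflicts at $\pi$. Neither child changes it. Constraining the loser leaves at most $6+\beta$ conflicts.

If the winner is a walker at level $c$, then $t\le c-2$. Its lists and Lemma 2 show that marking it sends it to $\tau'$ at time $t$ and to $\tau$ at time $t+1$. If the winner is a flag, Lemmas 2 and 3 place it at $\tau_b$ at both times. In either case that child has at least $7+\beta$ conflicts. So the loser is constrained.

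Hence the simulation stays in normal states until it constrains $Q$.

**Part D: progress and the random input.** In a normal state, each conflict is drawn with probability at least $1/7$. A meeting at time $t$ is a conflict whenever its mobile participants are visible at levels at least $t+2$. From any normal state, at most $4t+8$ suitable gate conflicts bring this about. The meeting therefore disappears within the next $4t+9$ iterations with probability at least $7^{-(4t+9)}$. Almost surely, no meeting persists forever.

Let $Y$ be the number of meetings resolved at $y$. It is almost surely finite, since the meeting at $\pi$ is eventually resolved. Any prescribed value of $Y$ is produced by a finite sequence of draws: avoid the conflict at $\pi$ until that many polls have been resolved, and then expose and draw it. So every value has positive probability.

By Lemma 3, almost surely $Q$ is constrained if and only if $M$ halts on $Y$. If $Q$ is never constrained, the five gate conflicts persist and the simulation runs forever.

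**Part E: returning.** Once $Q$ is constrained, only gate conflicts remain. At a real gate, constraining the mobile agent keeps the number of conflicts unchanged, while constraining the sentry increases it. So the agent becomes hidden.

At a decoy gate, constraining the mobile agent again keeps the number unchanged. Constraining the sentry now lowers it by one, because its escape route is free. So the sentry escapes. The simulation returns after at most ten further iterations.

If $M$ takes $s$ steps, more than $s$ rounds are executed, each using at least one iteration. The path of $Q$ alone then has length greater than $sD$. ∎

## Appendix E. Proofs of Theorem 2 and the corollaries

**Proof of Theorem 2.** Each planner call terminates. Indeed, if a node later than all constraints is reachable, then so is the goal, and otherwise the search space is finite. The probability $p_N$ of returning within $N$ iterations is therefore a computable rational.

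Returning almost surely means that for every $j\ge1$ some $p_N$ exceeds $1-1/j$. Returning with positive probability means that some $p_N$ is positive. These are $\Pi^0_2$ and $\Sigma^0_1$ conditions, respectively.

By Theorem 1, the simulation on $I_M$ returns almost surely exactly when $M$ halts on every input. This gives $\Pi^0_2$-hardness. Now let $M'$ erase its input and then run $M$. The simulation on $I_{M'}$ returns with probability $1$ if $M$ halts on $0$, and with probability $0$ otherwise. This gives $\Sigma^0_1$-hardness. ∎

**Proof of Corollary 1.** Suppose that the statement fails for $\varphi$. If $M$ halts on $0$ after $s$ steps, then the simulation on $I_{M'}$ returns almost surely. Some returning run therefore has cost or number of planner calls at most $\varphi(|\mathcal V|)$. Theorem 1 gives $s<\varphi(|\mathcal V|)$. Running $M$ for this computable number of steps would decide whether it halts, a contradiction. ∎

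**Proof of Corollary 2.** Modify $I_M$ by making $v_0$ the entry of $P_1$. The meeting at $\pi$ disappears, and the analysis applies with $Y=0$ and $\beta=0$.

In Part C of Appendix D, every chosen child now has at most six conflicts, and every rejected child has at least seven. In Part E, the number of conflicts never increases, and each rejected child has more than its sibling. Thus the child chosen by the simulation is always the unique open node with the fewest conflicts.

Greedy CBS therefore follows the simulation's branch. It returns almost surely if $M$ halts on $0$, and never returns otherwise. ∎

## References

[1] R. Stern et al., Multi-agent pathfinding: definitions, variants, and benchmarks, in: Proceedings of SoCS, 2019, pp. 151–159.

[2] G. Sharon, R. Stern, A. Felner, N.R. Sturtevant, Conflict-based search for optimal multi-agent pathfinding, Artif. Intell. 219 (2015) 40–66.

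[3] X. He, X. Tang, W. Cai, J. Li, A stochastic process approach for multi-agent path finding with non-asymptotic performance guarantees, Artif. Intell. 329 (2024) 104084.

[4] J. Yu, D. Rus, Pebble motion on graphs with rotations: efficient feasibility tests and planning algorithms, in: Algorithmic Foundations of Robotics XI, Springer, 2015.

[5] J. Li, Z. Chen, D. Harabor, P.J. Stuckey, S. Koenig, MAPF-LNS2: fast repairing for multi-agent path finding via large neighborhood search, in: Proceedings of AAAI, 2022.

[6] O. Gordon, Y. Filmus, O. Salzman, Revisiting the complexity analysis of conflict-based search: new computational techniques and improved bounds, in: Proceedings of SoCS, 2021, pp. 64–72.

[7] M. Barer, G. Sharon, R. Stern, A. Felner, Suboptimal variants of the conflict-based search algorithm for the multi-agent pathfinding problem, in: Proceedings of SoCS, 2014.

[8] T.T. Walker, N.R. Sturtevant, On the completeness of conflict-based search: temporally-relative duplicate pruning, arXiv:2408.09028, 2024.

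[9] R. Yehoshua, A. Felner, R. Stern, Complete conflict-based search for multi-agent path finding, arXiv:2612.24166, 2026.

[10] B.L. Kaminski, J.-P. Katoen, On the hardness of almost-sure termination, in: Proceedings of MFCS, 2015, arXiv:1506.01930.

[11] M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.
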